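Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A short proof of the convergence rates of accelerated and unaccelerated stochastic gradient descent with an inexact model

**Abstract.** We give a short, self-contained proof of the theorem of Dvinskikh, Tyurin, Gasnikov and Omelchenko on gradient methods whose oracle makes random errors. The gradient method and the fast gradient method are treated as one recursion, and all the errors of a step are merged into one random variable. The bounds in expectation and the large deviation bounds then follow from one inequality for a weighted mean of these variables. The algorithms and hypotheses are unchanged, and the argument covers general models and strongly convex objectives.

Bibliography: 11 titles.

**Keywords:** stochastic optimization, fast gradient method, inexact model, large deviations.

## 1. Introduction

Our subject is the problem
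$$
f(x)\to\min_{x\in Q\subseteq\mathbb R^n} \tag{1.1}
$$
with a convex function $f$, a closed convex set $Q$ and a solution $x_*$. All norms are Euclidean. We write $R$ for the diameter of $Q$, $x_0\in Q$ for the starting point, and $R_0=\|x_0-x_*\|\le R$. When called at $x\in Q$, an oracle returns a vector $\nabla_\delta f(x)$ such that, for all $y\in Q$,
$$
-\delta_1(y,x)\le f(y)-f(x)-\langle\nabla_\delta f(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta_2. \tag{1.2}
$$
Throughout, $p=1$ refers to the gradient method and $p=2$ to the fast gradient method.

If $\delta_1=0$ and $\delta_2$ is constant, $N$ steps give accuracy $O(LR_0^2/N^p+N^{p-1}\delta_2)$ [2]. The main theorem of [1] allows random errors of sizes $\hat\delta_1,\hat\delta_2$, the first of them centered. It states that
$$
\mathbb E f(x_N)-f(x_*)=O\Big(\frac{LR^2}{N^p}+N^{p-1}\hat\delta_2\Big), \tag{1.3}
$$
and that, with probability at least $1-\gamma$,
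$$
f(x_N)-f(x_*)=\tilde O\Big(\frac{LR^2}{N^p}+\frac{\hat\delta_1}{\sqrt N}+N^{p-1}\hat\delta_2\Big). \tag{1.4}
$$
Here $\tilde O$ hides a factor depending on $\ln(N/\gamma)$. With mini-batches and $p=2$, these estimates recover the optimal complexity of smooth convex stochastic optimization [1, 3].

The proof in [1] analyses the two methods separately. For the fast method it arrives at three random sums with three different sequences of weights. It then quotes two kinds of concentration inequality, sub-Gaussian and sub-exponential, together with estimates for the weights. The closest earlier work, [6], covers both rates at once for a different algorithm. It uses estimate sequences, and again three sums and two quoted concentration inequalities.

We do not split the error. For both methods it is a single convex combination $\sum_k\lambda_k\varepsilon_k$, where the $\varepsilon_k$ have a common bound on the conditional mean and a common bound on one exponential moment. This gives (1.3) at once, and (1.4) follows from the power series of the exponential. No external result is used.

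The ingredients have known sources. Two interpolation parameters appear in the intermediate gradient methods [5, 6]. Lemma 1 follows the pattern of Tseng's one-step estimate [7], as do [1, 3]. The power series estimate in Lemma 2 is a classical device [8, 9]. For stochastic gradients, the linear and quadratic noise terms are placed in one exponential moment in [10]. Our contribution is the reduction of the whole theorem, for arbitrary models, to these two short lemmas.

Section 2 states the theorem with explicit constants. Sections 3.1 and 3.2 prove it. Sections 3.3 and 3.4 are not needed for that proof; they treat strongly convex objectives and unbounded sets $Q$.

## 2. Main results

Number the steps $k=1,\dots,N$, and let $\delta_1^k(y,x)$ and $\delta_2^k\ge0$ be the errors at step $k$. Let $\mathbb E_k$ denote expectation conditional on everything before step $k$. As in [1], the conditions below are applied at points $x,y\in Q$ determined by that past. A variable $X$ produced at step $k$ is *sub-Gaussian with parameter $s$* if $\mathbb E_k\exp(X^2/s^2)\le e$. For $s=0$ this means $X=0$.

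**Assumption 1.** The error $\delta_1^k(y,x)$ is sub-Gaussian with parameter $\hat\delta_1$, and $\mathbb E_k\delta_1^k(y,x)=0$. Moreover, $\mathbb E_k\exp(\delta_2^k/\hat\delta_2)\le e$, that is, $\sqrt{\delta_2^k}$ is sub-Gaussian with parameter $\hat\delta_2^{1/2}$.

**Assumption 2.** The error $\delta_1^k(y,x)$ is sub-Gaussian with parameter $h_k(y-x)$. The functions $h_k$ are nonrandom and satisfy $h_k(az)\le ah_k(z)$ and $h_k(z)\le\hat\delta_1$ for $a\ge0$, $\|z\|\le R$.

Writing $z$ as a multiple of a vector of length $R$, we obtain the only property of $h_k$ that will be used:
$$
h_k(z)\le\hat\delta_1\|z\|/R. \tag{2.1}
$$
Fix $\gamma\in(0,1)$ and put $\Lambda=2+\ln(1/\gamma)$.

**Theorem 1.** *Let $x_N$ be the output of the gradient method ($p=1$) or the fast gradient method ($p=2$) of [1], run with the oracle (1.2). Under Assumption 1,*
$$
\mathbb E f(x_N)-f(x_*)\le\frac{p^pLR_0^2}{2N^p}+N^{p-1}\hat\delta_2 .
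$$
*If $p=2$, let Assumption 2 hold as well. Then, with probability at least $1-\gamma$,*
$$
f(x_N)-f(x_*)\le\frac{p^pLR_0^2}{2N^p}+N^{p-1}\hat\delta_2+\Lambda\sqrt{\frac pN}\,\big(p\hat\delta_1+N^{p-1}\hat\delta_2\big).
$$

Since $R_0\le R$, this gives (1.3) and (1.4), which are the four assertions of [1, Theorem 1]. The methods are written out in Section 3, where Theorem 1 is deduced from Theorem 2.

For the basic example, let $f$ have an $L$-Lipschitz gradient, and let the oracle return $\nabla f(x)+\eta$, where $\mathbb E_k\eta=0$ and $\|\eta\|$ is sub-Gaussian with parameter $\sigma$. By Young's inequality, (1.2) holds with $2L$ in place of $L$ and
$$
\delta_1(y,x)=\langle\eta,y-x\rangle,\qquad \delta_2=\|\eta\|^2/(2L). \tag{2.2}
$$
Both assumptions are then satisfied with $\hat\delta_1=\sigma R$ and $\hat\delta_2=\sigma^2/(2L)$.

## 3. Model generality

Let $L>0$ and $0\le\mu\le L$. Following [1, 4], we replace the linear term in (1.2) by a *model* $\psi(y,x)$. It is convex in $y$, vanishes at $y=x$, and satisfies
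$$
\frac\mu2\|y-x\|^2-\delta_1(y,x)\le f(y)-f(x)-\psi(y,x)\le\frac L2\|y-x\|^2+\delta_2,\qquad y\in Q. \tag{3.1}
$$
Composite objectives and maxima of smooth functions admit such models [1]. We also allow the first error to be biased.

**Assumption 3.** Assumption 1 holds with the equality $\mathbb E_k\delta_1^k(y,x)=0$ relaxed, for some $\tilde\delta_1\ge0$, to
$$
\mathbb E_k\delta_1^k(y,x)\le\tilde\delta_1\quad(p=1),\qquad\qquad \mathbb E_k\delta_1^k(y,x)\le\tilde\delta_1\|y-x\|/R\quad(p=2).
$$

For $p=1$ this is Assumption 3 of [1]. For $p=2$ it follows from Assumptions 3 and 4 of [1] by the rescaling that gave (2.1).

Both methods are instances of the following recursion. It depends on weights $\alpha_k>0$ and parameters $\tau_k$, and we put
$$
A_0=0,\qquad A_k=A_{k-1}+\alpha_k,\qquad \theta_k=\frac{\alpha_k}{A_k},\qquad M_k=\frac{1+\mu A_{k-1}}{\alpha_k}.
$$

> **Algorithm 1.** Set $u_0=x_0$. For $k=1,\dots,N$:
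>
> 1. Call the oracle at $y_k=(1-\tau_k)x_{k-1}+\tau_ku_{k-1}$ and receive a model $\psi_k(\cdot,y_k)$.
> 2. Set $u_k=\arg\min_{z\in Q}\big\{\psi_k(z,y_k)+\frac\mu2\|z-y_k\|^2+\frac{M_k}2\|z-u_{k-1}\|^2\big\}$.
> 3. Set $x_k=(1-\theta_k)x_{k-1}+\theta_ku_k$.
>
> Output $x_N$.

*Gradient method ($p=1$).* Take $\tau_k=1$ and $\alpha_k=q^{-k}/L$, where $q=1-\mu/L$. (The degenerate case $q=0$ is treated in Section 3.3.) Then $1+\mu A_k=q^{-k}$ and $M_k=L-\mu$. So $u_k$ minimizes $\psi_k(z,u_{k-1})+\frac L2\|z-u_{k-1}\|^2$, and $x_N$ is the mean of $u_1,\dots,u_N$ with weights proportional to $q^{N-k}$. This is [1, Algorithm 1].

*Fast gradient method ($p=2$).* Take $\tau_k=\theta_k$, and let $\alpha_k$ be the positive root of
$$
L\alpha_k^2=A_k(1+\mu A_{k-1}). \tag{3.2}
$$
Then $M_k=L\tau_k$. This is [1, Algorithm 2].

In both cases the sequence $\alpha_k$ is nondecreasing, and
$$
\theta_k\le\tau_k\le1,\qquad (L-\mu)\tau_k\le M_k. \tag{3.3}
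$$

### 3.1. A common estimate for the gradient and fast gradient methods

Define the total error of step $k$ by
$$
\varepsilon_k=\delta_1^k(x_*,y_k)+\frac{1-\tau_k}{\tau_k}\,\delta_1^k(x_{k-1},y_k)+\frac{\delta_2^k}{\tau_k}. \tag{3.4}
$$
Put $r_k=\frac12\|u_k-x_*\|^2$ and $V_k=A_k\big(f(x_k)-f(x_*)\big)+(1+\mu A_k)r_k$.

**Lemma 1.** *For every realization of the errors, $V_k\le V_{k-1}+\alpha_k\varepsilon_k$. Consequently,*
$$
f(x_N)-f(x_*)\le\frac{R_0^2}{2A_N}+\sum_{k=1}^N\frac{\alpha_k}{A_N}\,\varepsilon_k. \tag{3.5}
$$

**Proof.** Assume $f(x_*)=0$, and drop the index $k$ from $\tau,\theta,M$. Let
$$
\ell(z)=f(y_k)+\psi_k(z,y_k)+\tfrac\mu2\|z-y_k\|^2,\qquad \phi(z)=\ell(z)+\tfrac M2\|z-u_{k-1}\|^2 .
$$
The function $\phi$ is $(M+\mu)$-strongly convex and $u_k$ minimizes it on $Q$, so $\phi(u_k)\le\phi(x_*)-(M+\mu)r_k$. The point $w=(1-\tau)x_{k-1}+\tau u_k$ satisfies $w-y_k=\tau(u_k-u_{k-1})$. Therefore
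$$
\begin{aligned}
f(w)&\le\ell(w)+\tfrac{(L-\mu)\tau^2}2\|u_k-u_{k-1}\|^2+\delta_2^k
&&\text{(upper bound in (3.1))}\\
&\le(1-\tau)\ell(x_{k-1})+\tau\phi(u_k)+\delta_2^k
&&\text{(convexity of $\ell$ and (3.3))}\\
&\le(1-\tau)\ell(x_{k-1})+\tau\big[\ell(x_*)+Mr_{k-1}-(M+\mu)r_k\big]+\delta_2^k
&&\text{(minimality of $u_k$)}\\
&\le(1-\tau)f(x_{k-1})+\tau\big[Mr_{k-1}-(M+\mu)r_k+\varepsilon_k\big]
&&\text{(lower bound in (3.1)).}
\end{aligned}
$$
Since $x_k=(1-\theta/\tau)x_{k-1}+(\theta/\tau)w$ and $f$ is convex,
$$
f(x_k)\le(1-\theta)f(x_{k-1})+\theta\big[Mr_{k-1}-(M+\mu)r_k+\varepsilon_k\big]. \tag{3.6}
$$
Multiplying by $A_k$ gives $V_k\le V_{k-1}+\alpha_k\varepsilon_k$. Summing over $k$, with $V_0=R_0^2/2$, gives (3.5). ∎

### 3.2. Expectation and large deviations

Say that a variable $X$ produced at step $k$ has *scale* $s$ if $\mathbb E_k\exp(|X|/s)\le e$. A sub-Gaussian variable with parameter $s$ has scale $s$, because
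$$
e^{|v|}\le e^{(1+v^2)/2}\le\tfrac12\big(e+e^{v^2}\big).
$$
If $X$ and $X'$ have scales $s$ and $s'$, convexity of the exponential shows that $X+X'$ has scale $s+s'$ and that $\mathbb E_k|X|\le s$.

**Lemma 2.** *Let $X_k$ be produced at step $k$, have scale $b$, and satisfy $\mathbb E_kX_k\le m$, where $b$ and $m$ are constants. Let $\lambda_1,\dots,\lambda_N\ge0$ be nonrandom with sum $1$. Then, with probability at least $1-\gamma$,*
$$
\sum_k\lambda_kX_k\le m+\Lambda b\|\lambda\|.
$$

**Proof.** The case $b=0$ is trivial, so rescale to $b=1$. Comparing power series, we have $e^{tv}\le1+tv+t^2(e^{|v|}-1)$ for $t\in[0,1]$ and real $v$. With $t_k=\lambda_k/\|\lambda\|$ this gives
$$
\mathbb E_ke^{t_kX_k}\le1+t_km+2t_k^2\le e^{t_km+2t_k^2}.
$$
As $\sum_kt_k^2=1$, successive conditioning yields $\mathbb E\exp\sum_kt_k(X_k-m)\le e^2$. By Markov's inequality, $\sum_kt_k(X_k-m)$ exceeds $\Lambda$ with probability at most $e^{2-\Lambda}=\gamma$. ∎

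**Theorem 2.** *Let Assumption 3 hold, and put*
$$
T=\max_{k\le N}\frac1{\tau_k},\qquad m=p\tilde\delta_1+T\hat\delta_2,\qquad b=p\hat\delta_1+T\hat\delta_2 .
$$
*Then*
$$
\mathbb Ef(x_N)-f(x_*)\le\frac{R_0^2}{2A_N}+m .
$$
*If $p=2$, let Assumption 2 hold as well. Then, with probability at least $1-\gamma$,*
$$
f(x_N)-f(x_*)\le\frac{R_0^2}{2A_N}+m+\Lambda b\sqrt{\theta_N}.
$$

**Proof.** The first term of (3.4) has conditional mean at most $\tilde\delta_1$ and scale $\hat\delta_1$. The last has scale $T\hat\delta_2$, and hence conditional mean at most $T\hat\delta_2$. The middle term vanishes for $p=1$. For $p=2$, the definition of $y_k$ gives
$$
\frac{1-\tau_k}{\tau_k}\|x_{k-1}-y_k\|=\|y_k-u_{k-1}\|\le R. \tag{3.7}
$$
So this term has conditional mean at most $\tilde\delta_1$ and, under Assumption 2, scale $\hat\delta_1$ by (2.1).

Thus $\mathbb E_k\varepsilon_k\le m$, and the first claim is the expectation of (3.5). Under the hypotheses of the second claim, $\varepsilon_k$ also has scale $b$. Apply Lemma 2 to (3.5) with $\lambda_k=\alpha_k/A_N$, noting that $\|\lambda\|^2\le\max_k\lambda_k=\theta_N$. ∎

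**Proof of Theorem 1.** Use Theorem 2 with $\psi(y,x)=\langle\nabla_\delta f(x),y-x\rangle$ and $\mu=\tilde\delta_1=0$. It suffices to check that
$$
\frac1{A_N}\le L\Big(\frac pN\Big)^p,\qquad T\le N^{p-1},\qquad \theta_N\le\frac pN. \tag{3.8}
$$
For $p=1$ these are equalities. For $p=2$, equation (3.2) gives
$$
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\alpha_k}{2\sqrt{A_k}}\ge\frac1{2\sqrt L}.
$$
Hence $A_N\ge N^2/(4L)$ and $\theta_N=(LA_N)^{-1/2}\le2/N$. Finally, $1/\tau_k=A_k/\alpha_k\le k$, because the $\alpha_k$ are nondecreasing. ∎

### 3.3. Strongly convex objectives

For $\mu>0$ only the values of $A_N$, $T$ and $\theta_N$ in Theorem 2 change. The first two bounds in (3.8) remain valid, for $p=1$ because $\alpha_k\ge1/L$, and for $p=2$ by the same proof.

For $p=1$ we also have $1/A_N\le1/\alpha_N=Lq^N$. Under Assumption 3, therefore,
$$
\mathbb Ef(x_N)-f(x_*)\le\frac{LR_0^2}2\min\Big\{\frac1N,\ e^{-\mu N/L}\Big\}+\tilde\delta_1+\hat\delta_2. \tag{3.9}
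$$
If $q=0$, the method outputs its last point, which corresponds to $\theta_k=\tau_k=1$ and $M_k=0$. Then (3.6) gives $f(x_N)-f(x_*)\le\varepsilon_N$. So Theorem 2 and (3.9) hold with $1/A_N=0$ and $\lambda=(0,\dots,0,1)$.

For $p=2$ put $\kappa=\sqrt{\mu/L}\le1$. By (3.2), $A_1=1/L$ and $\alpha_k\ge\kappa A_{k-1}$. It follows that $T\le1+1/\kappa$ and $LA_N\ge(1+\kappa)^{N-1}\ge e^{(N-1)\kappa/2}$. Hence
$$
\mathbb Ef(x_N)-f(x_*)\le\frac{LR_0^2}2\min\Big\{\frac4{N^2},\ e^{-(N-1)\kappa/2}\Big\}+2\tilde\delta_1+\min\Big\{N,\ 1+\frac1\kappa\Big\}\hat\delta_2. \tag{3.10}
$$

Together with Theorem 2 and (3.8) for $\mu=0$, these estimates give Theorems 4 and 6 of [1], with one difference in a constant. The bias term in Theorem 6 is printed as $\tilde\delta_1$, while (3.10) has $2\tilde\delta_1$. The proof in [1] bounds each of two sums by $\tilde\delta_1$, so it also yields $2\tilde\delta_1$. This term is absent from Theorem 1.

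The large deviation bounds of [1] are stated only for $\mu=0$, whereas Theorem 2 applies for all $0\le\mu\le L$. Its last term is controlled by $\theta_N^p\le(p/N)^p+\mu/L$, which follows from $L\theta_N^p\le1/A_N+\mu$.

### 3.4. Stochastic gradients on an unbounded set

In the proof of Theorem 1 the diameter is needed only for the large deviation bound with $p=2$. For stochastic gradients it also enters through $\hat\delta_1=\sigma R$. It is remarked in [1], with a reference to [11], that $R_0$ can be used instead; see also [10]. For stochastic gradients this follows from our two lemmas by a standard stopping argument.

Let $\mu=0$. Suppose, as in (2.2), that $\delta_1^k(y,x)$ has conditional mean zero and scale $\sigma\|y-x\|$, and that $\delta_2^k$ has scale $\hat\delta_2$. Put
$$
a=R_0^2+2(1+\Lambda)A_NT\hat\delta_2,\qquad c=6\Lambda\sigma A_N\sqrt{\theta_N}.
$$
Let $D$ be the largest root of $D^2=a+cD$, so that $D^2\le2a+c^2$. Let $\nu$ be the first $k\le N$ with $\|u_k-x_*\|>D$, and let $\nu=N$ if there is none.

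The event $\{k\le\nu\}$ is determined before step $k$. On it, $u_{k-1}$ and $y_k$ lie within distance $D$ of $x_*$, since $y_k$ is a convex combination of $u_0,\dots,u_{k-1}$. By the equality in (3.7), the variable $\varepsilon_k\mathbf 1_{\{k\le\nu\}}$ has scale $3\sigma D+T\hat\delta_2$. Its conditional mean is at most $T\hat\delta_2$.

Lemmas 1 and 2 now give $2V_\nu\le a+cD=D^2$ with probability at least $1-\gamma$. On this event $\|u_\nu-x_*\|\le D$, which forces $\nu=N$. Since $\alpha_N\le N^{p-1}/L$, we obtain
$$
f(x_N)-f(x_*)\le\frac{D^2}{2A_N}\le\frac a{A_N}+18\Lambda^2\sigma^2\alpha_N
=\tilde O\Big(\frac{LR_0^2}{N^p}+N^{p-1}\Big(\hat\delta_2+\frac{\sigma^2}L\Big)\Big).
$$
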